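\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{varremark}[theorem]{Remark}
\newenvironment{remark}{\begin{varremark}\em}{\em\end{varremark}}
\newtheorem{problem}{Problem}
\newenvironment{proof}{\noindent\textbf{Proof}\ }{\hspace*{\fill}$\Box$\medskip}

\newcommand{\C}{{\mathbb C}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bw}{{\bf w}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\dist}{{\rm dist}}

\begin{document}

\title{The number of perturbation bases needed by the over-constrained
Weierstrass iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

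\begin{abstract}
The simplified Weierstrass iteration of Ruatta, Sciabica and Szanto looks for
a nearby system with $k$ common roots, using a perturbation basis of exactly
$k$ analytic functions. We ask how many such bases a fixed list must contain
in order to handle all $k$-tuples of distinct points in a bounded region of
$\C^n$. At least $(n-1)(k-1)+1$ are needed merely for the Weierstrass map to
be defined, and this is sharp for $n=2$. If the list must also give the
distance to the nearest consistent system up to a constant factor, the
smallest number is $k$ for $n=2$, and we prove that it is exactly $n(k-1)$ for
all $n\geq 3$ and all $k\geq k_0$, where $k_0$ is an absolute constant.
Equivalently, in this range the schemes supported at one point form a divisor
in the smoothable component of the Hilbert scheme of $k$ points.\\

{\bf Keywords:} Overdetermined systems, nearest consistent system,
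multivariate interpolation, punctual Hilbert scheme
\end{abstract}

\section{Introduction}

Given an inconsistent system of $N>n$ analytic equations in $n$ unknowns,
Ruatta, Sciabica and Szanto \cite{RSS} look for the smallest perturbation,
from the span of a prescribed basis $B$, which creates $k$ common roots. For a
candidate tuple of roots $\bz$ they find the best perturbation by
interpolation, and then they minimize its norm over $\bz$. Their simplified
iteration and their operation counts assume that $|B|=k$.\\

In one variable the basis $1,x,\ldots,x^{k-1}$ works at every tuple. In
several variables the Vandermonde matrix of $B$ is singular at some tuples of
distinct points, and \cite{RSS} excludes these. The natural repair is to keep
a list of bases and to use whichever one suits the tuple. This paper
determines how long the list has to be. We fix a bounded search region
$U\subset\C^n$ and consider two problems.

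\begin{problem}\label{prob1}
Find the smallest number $c(n,k)$ of bases, each consisting of $k$ analytic
functions, such that at every $k$-tuple of distinct points of $U$ one of them
has an invertible Vandermonde matrix.
\end{problem}

\begin{problem}\label{prob2}
Find the smallest number $s(n,k)$ of such bases with the following property:
for every input, one of them gives the distance to the systems with $k$
distinct common roots in $U$ up to a constant factor, compared with
perturbations by arbitrary polynomials of degree less than $k$.
\end{problem}

Our first contribution is the bound $c(n,k)\geq (n-1)(k-1)+1$ for all $n$ and
$k$ (see Theorem \ref{thm:complete}). Together with a theorem of Brian\c{c}on
it gives $c(2,k)=s(2,k)=k$. It also gives the exact answer to both problems
for $k\leq 8$ (see Corollary \ref{cor:small}).\\

The main result is that this pattern does not continue. A dimension count
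shows that $s(n,k)\leq n(k-1)$ for $k\geq2$, and we prove that not a single
basis can be saved:
$$
s(n,k)=n(k-1)\qquad\mbox{for all $n\geq 3$ and all $k\geq k_0$}
$$
(see Theorem \ref{thm:main}). With a shorter list, of any analytic functions
whatever, the computed distance is too large by an arbitrarily large factor on
suitable systems of $n+1$ polynomials. The proof constructs, for every large
$k$, a set of $k$ points in $\C^3$ which is determined to first order, up to
translation and scaling, by the top degree forms of its equations.\\

The constant $k_0$ is not optimized. Our upper bounds are for bounded regions
only. For $n\geq3$ and large $k$ we do not determine $c(n,k)$, which lies
between $(n-1)(k-1)+1$ and $n(k-1)$.

\subsection{Related work}

The failure of interpolation from a single space in several variables goes
back to Haar and Mairhuber \cite{Mai}. Border basis methods respond by
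adapting the basis to the points \cite{AFT,MT}. For polynomial spaces on the
whole of $\C^n$, Problem \ref{prob1} was raised by Kro\'o and studied by
McKinley and Shekhtman, with $k$ as the expected answer in two variables (see
\cite{She}; this attribution is from memory). Theorem \ref{thm:complete} gives
the lower bound $k$ in that setting too. Its proof applies the known method of
bounding the number of equations of a variety by the cohomology of the
complement, as in \cite{BS}.\\

The closest earlier work is by Buczy\'nski, Januszkiewicz, Jelisiejew and
Micha\l{}ek \cite{BJJM} and by Jelisiejew and Keneshlou \cite{JK}. They
construct one interpolation space of dimension larger than $k$, and they bound
its dimension by that of the variety $Z_{n,k}$ of smoothable schemes of length
$k$ supported at the origin. Proposition \ref{prop:dim} adapts their argument
to lists. It is known that
$$(n-1)(k-1)\leq\dim Z_{n,k}\leq n(k-1)-1\qquad (k\geq2).$$
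The lower value is correct for $n=2$ \cite{Bri}, for $k\leq 8$, and for $n=3$,
$k\leq 11$ \cite{JK}. Special families exceed it, and the upper value is the
estimate used in \cite{BJJM,JK} for general $k$. We know of no earlier
determination of $\dim Z_{n,k}$ for a fixed $n\geq3$ and infinitely many $k$.
We show that the upper value is correct for all $n\geq 3$ and $k\geq k_0$.\\

The flexes of Section \ref{sec:multi} are the deformations of weight $-1$ of
the cone over a finite set, studied by Pinkham \cite{Pin} and Greuel
\cite{Gre}; see \cite{Ste} for machine computations. The map sending a finite
set to its ideal of top degree forms was used in \cite{DJNT} to smooth the
very compressed algebras of \cite{Iar} in three variables up to length $95$.

\subsection{Notations}

Throughout, $k\geq 2$ and $U\subset\C^n$ is nonempty, bounded and open. We
write $U^{(k)}$ for the set of tuples $\bz=(z_1,\ldots,z_k)$ of distinct points
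of $U$. The polynomials of degree at most $d$ form the space $P_d$, and we put
$P=P_{k-1}$. Any values at $k$ distinct points are taken by an element of $P$.
All norms are 2-norms of coefficient vectors, or their duals.

A {\em basis} is a finite linearly independent set $B$ of analytic functions
$\C^n\to\C$. It is {\em square} if $|B|=k$. As in \cite{RSS}, $V_B(\bz)$ is
the matrix with entries $b(z_i)$, and $\cR_B$ is the set of tuples where it
has rank $k$. For square $B$, the Weierstrass map of
$\vec f=(f_1,\ldots,f_N)$ is
$${\mathcal W}_B(\bz)=\left(V_B(\bz)^{-1}f_i(\bz)\right)_{i=1}^N,\qquad
\bz\in\cR_B,$$
where $f_i(\bz)$ is the vector of values. For any basis, $\dist_B(\vec f)$ is
the infimum of $\|\vec p\|$ over the $\vec p\in({\rm span}\,B)^N$ such that
$\vec f-\vec p$ has $k$ distinct common roots in $U$.

A {\em measure at $\bz$} is a functional $\mu(f)=\sum_i\lambda_if(z_i)$, and
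$\mu(B)$ is the vector $(\mu(b))_{b\in B}$. We use Kergin interpolation
\cite{Ker,AP}: for every entire $b$ and every $\bz\in(\C^n)^k$ there is a
polynomial $K_\bz b\in P$ which agrees with $b$ at $z_1,\ldots,z_k$, is linear
in $b$ and continuous in $\bz$, and for $\bz=0$ is the Taylor polynomial of $b$.

\section{Lists of perturbation bases}

In this section we first translate Problem \ref{prob2} into a bound on
interpolation operators. Secondly, we show that its answer is the dimension of
a projective variety, plus one.

\subsection{Stable lists and the nearest consistent system}

\begin{definition}
A finite list $\cL$ of square bases is {\bf complete} if every
$\bz\in U^{(k)}$ lies in $\cR_B$ for some $B\in\cL$. It is {\bf stable} if
there is a constant $C$ such that for every $\bz\in U^{(k)}$ some $B\in\cL$
satisfies
\begin{equation}\label{stable}
\bz\in\cR_B\quad\mbox{and}\quad\|V_B(\bz)^{-1}f(\bz)\|\leq C\|f\|\quad
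\mbox{for all } f\in P.
\end{equation}
\end{definition}

By transposition, (\ref{stable}) is equivalent to
\begin{equation}\label{dual}
\|\mu|_P\|\leq C\|\mu(B)\|\quad\mbox{for all measures $\mu$ at $\bz$.}
\end{equation}
Both notions are invariant under affine changes of coordinates. The next
proposition shows that Problem \ref{prob2} asks for the shortest stable list.

\begin{proposition}\label{prop:dist}
Let $\cL$ be a finite list of square bases.
\begin{enumerate}
\item If $\cL$ is stable, then for every basis $B'$ there is a constant $C'$
such that every input $\vec f$ satisfies
$$\min_{B\in\cL}\dist_B(\vec f)\leq
\min_{B\in\cL}\;\inf_{\bz\in U^{(k)}\cap\cR_B}\|{\mathcal W}_B(\bz)\|
\leq C'\,\dist_{B'}(\vec f).$$
\item If $\cL$ is not stable, then for every $C>0$ there is a system $\vec f$
of $n+1$ polynomials which acquires $k$ distinct common roots in $U$ under a
perturbation of norm $1$ from $P^{n+1}$, while $\dist_B(\vec f)>C$ for all
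$B\in\cL$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The first inequality is clear. Suppose that $\vec f-\vec p$ vanishes at
$\bz\in U^{(k)}$, with $p_i\in{\rm span}\,B'$. Then $f_i$ agrees with
$K_\bz p_i$ at $\bz$. Since $U$ is bounded, $\|K_\bz p_i\|\leq C''\|p_i\|$ with
$C''$ depending only on $B'$ and $U$. Now apply (\ref{stable}).

(2) There is $\eta>0$ such that for any $|\cL|$ functionals of norm $1$ on $P$,
some unit vector has absolute value at least $\eta$ under all of them. Indeed,
the part of the unit sphere where one such functional is smaller than $\eta$
has measure tending to $0$ with $\eta$.

As (\ref{dual}) fails, there are $\bz\in U^{(k)}$ and measures $\mu_B$ at $\bz$
with $\|\mu_B|_P\|=1$ and $\|\mu_B(B)\|<\eta/C$ for all $B\in\cL$. Choose
$f_0\in P$ of norm $1$ with $|\mu_B(f_0)|\geq\eta$ for all $B$. Then
\begin{equation}\label{large}
\|p\|>C\quad\mbox{whenever $B\in\cL$, $p\in{\rm span}\,B$ and }p(\bz)=f_0(\bz).
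\end{equation}
Choose polynomials $g=(g_1,\ldots,g_n)$ whose common roots are exactly
$z_1,\ldots,z_k$, all simple. In linear coordinates where $x_1$ separates the
points, one can take $g_1$ univariate and $g_j=x_j-h_j(x_1)$ for $j\geq2$. Put
$\vec f_t=(tg_1,\ldots,tg_n,f_0)$. Subtracting $f_0$ from the last equation
creates $k$ common roots.

Suppose that $\dist_B(\vec f_t)\leq C$ for some $B\in\cL$ and a sequence
$t\to\infty$. Take admissible perturbations of norm at most $C+1/t$. After
division by $t$, the first $n$ perturbed equations converge to $g$, locally
uniformly with their derivatives. Their roots in $U$ therefore accumulate only
at the $z_i$, and for large $t$ there is at most one near each $z_i$. So the
$k$ common roots converge to $z_1,\ldots,z_k$. A limit point of the
perturbations of the last equation contradicts (\ref{large}). Hence $\vec f_t$
has the required property for large $t$.
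\end{proof}

\begin{remark}
In \cite{RSS} each equation may have its own square basis. This does not
shorten the lists, since (\ref{large}) involves only the basis of the last
equation. Note also that an unstable list becomes incomplete under an
arbitrarily small change: replace each $b\in B$ by
$b-\mu_B(b)f_0/\mu_B(f_0)$.
\end{remark}

\subsection{Limits of Vandermonde matrices}

\begin{definition}
For a tuple $\bz$ of distinct points let $E(\bz)\subset P^*$ be the
$k$-dimensional space of the measures at $\bz$, restricted to $P$. Let
${\mathcal H}$ be the closure of the set of pairs $(\bz,E(\bz))$ in
$(\C^n)^k\times{\rm Gr}(k,P^*)$. We denote by $Z_{n,k}$ the fiber of
${\mathcal H}$ over $\bz=0$.
\end{definition}

The Euclidean and Zariski closures agree here. So ${\mathcal H}$ is an
irreducible variety of dimension $nk$, and $Z_{n,k}$ is projective. The points
of $Z_{n,k}$ are the annihilators of the spaces $I\cap P$, where $I$ is the
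ideal of a smoothable scheme of length $k$ supported at $0$. Such an ideal
contains all monomials of degree $k$, so $I\cap P$ determines it. Thus
$Z_{n,k}$ has the dimension of the smoothable part of the punctual Hilbert
scheme.

\begin{proposition}\label{prop:dim}
For every $U$ we have $s(n,k)=\dim Z_{n,k}+1\leq n(k-1)$.
\end{proposition}

\begin{proof}
Write $Z=Z_{n,k}$. For $k$ polynomials $B$ in $P$, the subspaces $E$ containing
a nonzero functional which annihilates $B$ form the zero set $H_B$ of a linear
form in the Pl\"ucker coordinates.

Suppose that $\cL$ is stable and $|\cL|\leq\dim Z$. We may assume $0\in U$.
Since $Z$ is projective, some $E\in Z$ lies in $H_{K_0B}$ for all $B\in\cL$.
Take $\bz^\nu\to0$ with $E(\bz^\nu)\to E$. Along a subsequence, (\ref{dual})
holds at $\bz^\nu$ with one and the same $B$. Choose $0\neq\phi\in E$
annihilating $K_0B$, and measures $\mu^\nu$ at $\bz^\nu$ with
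$\mu^\nu|_P\to\phi$. For $b\in B$ we get
$$\mu^\nu(b)=\mu^\nu(K_{\bz^\nu}b)\to\phi(K_0b)=0,$$
which contradicts (\ref{dual}).

Conversely, for a generic square basis $B\subset P$ the set $H_B$ contains no
component of a given subvariety. So we can choose successively a list $\cL$ of
$\dim Z+1$ bases with $Z\cap\bigcap_{B\in\cL}H_B=\emptyset$. The continuous
function
$$E\mapsto\max_{B\in\cL}\;\min_{\phi\in E,\ \|\phi\|=1}\|\phi(B)\|$$
is positive on $Z$. By compactness of the Grassmannian it is bounded below by a
positive constant on the spaces $E(\bz)$ with $\bz$ near $0$. So $\cL$ is
stable on a small ball, and after a dilation it is stable on $U$.

Finally, the part of ${\mathcal H}$ where $z_1=\cdots=z_k$ is a proper closed
subset. By translation its dimension is $n+\dim Z$. Hence $n+\dim Z\leq nk-1$.
\end{proof}

\section{Bivariate case}

In this section we prove a lower bound for complete lists. It holds in any
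number of variables, and in two variables it solves both problems.

\begin{theorem}\label{thm:complete}
Every complete list contains at least $(n-1)(k-1)+1$ bases.
\end{theorem}

\begin{proof}
We may assume that $U$ contains the unit ball ${\mathbb B}$. Let
$X\subset{\mathbb B}^{k-1}$ be the set of tuples $(z_2,\ldots,z_k)$ of distinct
nonzero points. If $\cL$ is complete and $|\cL|=r$, then $X$ is the union of
the $r$ sets
$$X_B=\{(z_2,\ldots,z_k)\in{\mathbb B}^{k-1}\;:\;
\det V_B(0,z_2,\ldots,z_k)\neq0\}.$$
Each intersection of these sets is the complement of the zeros of one analytic
function in ${\mathbb B}^{k-1}$, so it is empty or a Stein manifold of
dimension $n(k-1)$. A Stein manifold has no rational cohomology above its
complex dimension \cite{AF}. By the Mayer--Vietoris sequence and induction on
$r$, we get $H^i(X;{\mathbb Q})=0$ for $i>n(k-1)+r-1$.

Fix distinct radii $\rho_2,\ldots,\rho_k\in(0,1)$. The map
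$(u_i)\mapsto(\rho_iu_i)$ sends $(S^{2n-1})^{k-1}$ into $X$, and
$(z_i)\mapsto(z_i/\|z_i\|)$ is a left inverse. So $X$ has nonzero cohomology in
degree $(2n-1)(k-1)$. Therefore $(2n-1)(k-1)\leq n(k-1)+r-1$.
\end{proof}

\begin{corollary}\label{cor:small}
We have $c(2,k)=s(2,k)=k$. Moreover, $c(n,k)=s(n,k)=(n-1)(k-1)+1$ if
$k\leq 8$, or if $n=3$ and $k\leq11$.
\end{corollary}

\begin{proof}
In these cases the punctual Hilbert scheme has dimension $(n-1)(k-1)$, by
\cite{Bri} and \cite[Theorems 1.2 and 1.3]{JK}. Stable lists are complete, so
Proposition \ref{prop:dim} and Theorem \ref{thm:complete} give matching bounds.
\end{proof}

\section{Multivariate case}\label{sec:multi}

In this section we show that $\dim Z_{n,k}=n(k-1)-1$ for $n\geq3$ and large
$k$. First we reduce the claim to linear algebra on a single set of $k$
points. Next we solve the linear system on a set of lattice points in $\C^3$,
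up to a small number of free parameters. Finally we remove these parameters by
adding generic points.

\subsection{Flexes}

\begin{definition}
Let $\Gamma\subset\C^n$ be finite. A map $v:\Gamma\to\C^n$ is a {\bf flex} if,
for every $d\geq1$ and every $p\in P_d$ vanishing on $\Gamma$, the function
$v\cdot\nabla p$ agrees on $\Gamma$ with an element of $P_{d-1}$. The maps
$v(x)=b+\theta x$, with $b\in\C^n$ and $\theta\in\C$, are called {\bf trivial}.
\end{definition}

Trivial maps are flexes, because $x\cdot\nabla p-dp\in P_{d-1}$ for $p\in P_d$.

\begin{proposition}\label{prop:flex}
If the flexes of some set of $k$ points in $\C^n$ form a space of dimension
$\delta$, then $\dim Z_{n,k}\geq nk-\delta$.
\end{proposition}

\begin{proof}
Order the set $\Gamma$ as a tuple $\bz$. Go through the monomials by increasing
degree, and keep those which are independent on $\Gamma$ of the earlier ones.
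This gives a set $O$ of $k$ exponents, of degree less than $k$. For $\bw$ near
$\bz$, and $\alpha\notin O$ with $|\alpha|<k$, let
$\sum_{\beta\in O}c_{\alpha\beta}(\bw)x^\beta$ interpolate $x^\alpha$ at $\bw$.
The vector $c(\bw)$ is the coordinate vector of $E(\bw)$ in an affine chart of
the Grassmannian, and
\begin{equation}\label{scale}
c_{\alpha\beta}(\epsilon\bw)=\epsilon^{|\alpha|-|\beta|}c_{\alpha\beta}(\bw),
\qquad c_{\alpha\beta}(\bz)=0\ \mbox{ if }|\beta|>|\alpha|.
\end{equation}
In particular $c(\epsilon\bz)$ has a limit $c_0$ as $\epsilon\to0$.

Let $\pi$ consist of the coordinates $c_{\alpha\beta}$ with
$|\beta|\geq|\alpha|$. Put
$p_\alpha=x^\alpha-\sum_\beta c_{\alpha\beta}(\bz)x^\beta$. Differentiating the
interpolation conditions in a direction $v$ gives
$$v\cdot\nabla p_\alpha=\sum_{\beta\in O}dc_{\alpha\beta}(v)\,x^\beta
\quad\mbox{on }\Gamma .$$
For $d<k$, the $p_\alpha$ with $|\alpha|\leq d$ span the elements of $P_d$
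vanishing on $\Gamma$. For $d\geq k$ the flex condition is empty. So every $v$
in the kernel of $d\pi$ at $\bz$ is a flex.

Let $\rho=nk-\delta$, which we may assume positive. There is an affine subspace
of dimension $\rho$ through $\bz$, and in it a closed ball $S$ centered at
$\bz$, such that $c$ is analytic near $S$ and $\pi$ is injective on $S$. By
(\ref{scale}) there is $\eta>0$ with
\begin{equation}\label{far}
\|c(\epsilon\bw)-c(\epsilon\bz)\|\geq\|\pi(\bw)-\pi(\bz)\|\geq\eta
\qquad(\bw\in\partial S,\ 0<\epsilon\leq1).
\end{equation}

Suppose that $\dim Z_{n,k}<\rho$, and let $Z'$ be the part of $Z_{n,k}$ in the
chart. By Noether normalization there is a linear map $\ell$ to $\C^{\rho-1}$
with finite fibers on $Z'$. Choose $0<r<\eta$ such that no point of
$Z'\cap\ell^{-1}(\ell(c_0))$ is at distance exactly $r$ from $c_0$. The set
$$Y_\epsilon=\{\bw\in S\;:\;\ell(c(\epsilon\bw))=\ell(c(\epsilon\bz))\}$$
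is defined by $\rho-1$ equations, so it has positive dimension at $\bz$. It
contains a point $\bw_\epsilon$ with
$\|c(\epsilon\bw_\epsilon)-c(\epsilon\bz)\|=r$. Otherwise, by (\ref{far}), the
part of $Y_\epsilon$ where this norm is less than $r$ would be a compact
analytic subset of the open ball, and hence finite. Since
$\epsilon\bw_\epsilon\to0$, a limit point of $c(\epsilon\bw_\epsilon)$ lies in
$Z'\cap\ell^{-1}(\ell(c_0))$. It is at distance $r$ from $c_0$, a
contradiction.
\end{proof}

\subsection{Interpolation on a lattice with holes}

In this subsection and the next we take $n=3$. Let $D$ be a large integer and
put $M=10^4D$. Let $\Sigma=\{\alpha\in\N^3:|\alpha|=D\}$. A {\em row} is a
subset of $\Sigma$ on which one coordinate has a given value. Two points of
$\Sigma$ are {\em adjacent} if they differ by some $e_i-e_j$. Define
$$A_0=\{\alpha\in\Sigma\;:\;|\alpha_i-2\alpha_j|\leq3\mbox{ for some }
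i\neq j\}.$$
Each row contains at most $2(4+7+3)=28$ points of $A_0$. The vertices $De_i$
and their neighbors belong to $A_0$. Since $\Sigma$ has more than $D^2/2$
points, for large $D$ we can choose greedily a set
$A_1\subset\Sigma\setminus A_0$ of $2M+4$ points, none of which is adjacent to
a point of $A=A_0\cup A_1$. Put
$$\Gamma_0=\{\gamma\in\N^3:|\gamma|\leq D\}\setminus A,\qquad
Q_\alpha(x)=\binom{x_1}{\alpha_1}\binom{x_2}{\alpha_2}\binom{x_3}{\alpha_3}.$$
The set $\Gamma_0$ is closed under decreasing coordinates. The polynomial
$Q_\alpha$ vanishes at $\gamma\in\N^3$ unless $\gamma\geq\alpha$
coordinatewise. So the spaces
$$W_*={\rm span}\{Q_\alpha:\alpha\in A_0\}\;\subset\;
W={\rm span}\{Q_\alpha:\alpha\in A\}\;\subset\; P_D$$
vanish on $\Gamma_0$.

\begin{definition}
For a subspace $W'\subset W$, let $T(W')$ be the space of maps
$v:\Gamma_0\to\C^3$ such that, for every $p\in W'$, the function
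$v\cdot\nabla p$ agrees on $\Gamma_0$ with a polynomial $\psi_v(p)\in P_{D-1}$.
\end{definition}

The polynomial $\psi_v(p)$ is unique, because $\Gamma_0$ contains all lattice
points with $|\gamma|\leq D-1$. Although $\Gamma_0$ has about $D^3/6$ points,
the next lemma leaves only $O(D)$ free parameters.

\begin{lemma}\label{lem:pivot}
We have $\dim T(W_*)\leq M$.
\end{lemma}

\begin{proof}
Let $v\in T(W_*)$. We treat the component $v_1$; the other two are symmetric.
Write points as $(l,y)$ with $l\in\N$ and $y\in\N^2$. On each slice of
$\Gamma_0$, expand $v_1$ in the Newton basis:
$$v_1(l,y)=f_l(y)=\sum_{c\,:\,(l,c)\in\Gamma_0}u_{l,c}\binom{y}{c}.$$
Let $\gamma=(i,c)\in\Gamma_0$ and $e=D-|\gamma|$. Call $\gamma$ a {\em pivot}
if $c\neq0$ and there is $a\in\N^2$ with $|a|=e$ such that
$$\alpha=(D-e,a)\in A_0\quad\mbox{and}\quad\beta=(i,a+c)\notin A.$$

For a pivot, $\beta$ lies in $\Sigma$ and the box $[0,\beta]$ lies in
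$\Gamma_0$. The forward difference $\Delta^\beta$ at $0$ uses only this box and
annihilates $P_{D-1}$. So it annihilates $v\cdot\nabla Q_\alpha$. Since
$D-e=i+|c|>i$, the first factor of $Q_\alpha$ vanishes on the box. There we
have
$$(v\cdot\nabla Q_\alpha)(l,y)=\theta_l\binom{y}{a}f_l(y),$$
where $\theta_l\neq0$ is the derivative of $\binom{x}{D-e}$ at its simple root
$l$. The identity
$\Delta^{a+c}\left(\binom{y}{a}f\right)(0)=\binom{a+c}{a}(\Delta^cf)(a)$ now
gives
$$\sum_{l=0}^i(-1)^{i-l}\binom{i}{l}\theta_l
\sum_{c'\geq c}\binom{a}{c'-c}u_{l,c'}=0.$$
This expresses $u_{i,c}$ in terms of coefficients $u_{l,c'}$ with $l<i$, or
with $l=i$ and $|c'|>|c|$. The system is triangular, so $v_1$ is determined by
its coefficients at the points which are not pivots.

We count these points. At most $D+1$ points have $c=0$. If $c\neq0$ and $e=0$,
then $\gamma$ is a pivot, with $a=0$. Suppose that $c\neq0$, $e\geq1$ and
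$\gamma$ is not a pivot. Put $h=\lfloor e/3\rfloor$. We have $(D-e,a)\in A_0$
for
$$a=(h,e-h),\quad(h+1,e-h-1),\quad(e-h,h),\quad(e-h-1,h+1).$$
So the corresponding points $(i,a+c)$ all lie in $A$. Each of them is adjacent
to another, so they lie in $A_0$. The first and the third form an ordered pair
of points of $A_0$ with the same first coordinate, and there are at most
$28^2(D+1)$ such pairs. The pair determines $e-2h$, which leaves at most three
values of $e$, and then it determines $\gamma$. Adding up the three components,
$$\dim T(W_*)\leq3(1+3\cdot28^2)(D+1)\leq M.$$
\end{proof}

In the next lemma we regard the elements of $W$ as forms of degree $D$ in
$x_0,\ldots,x_3$. We call $W'\subset W$ {\em immersive} if the gradients of its
forms span $\C^4$ at every point of $\PP^3$ outside a closed set of dimension
at most one.

\begin{lemma}\label{lem:imm}
The space $W_*$ is immersive.
\end{lemma}

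\begin{proof}
Let $q_j$ be the homogenization of $\binom{x_j}{D-1}$, and let
$\gamma_j\in\C^4$ represent the point $(D-1)e_j$. Since $A_0$ contains $De_j$
and its two neighbors, $W_*$ contains $q_j\ell$ for every linear form $\ell$
vanishing at $\gamma_j$. The forms $q_1,q_2,q_3$ are pairwise coprime. Take $x$
outside the curves $q_i=q_j=0$ and the lines $\gamma_i\gamma_j$. We may assume
$q_1(x)q_2(x)\neq0$.

Suppose that $\partial_\xi p(x)=0$ for all $p\in W_*$, where $\xi\in\C^4$. Then
$q_1(x)\ell(\xi)+\ell(x)\partial_\xi q_1(x)=0$ for all $\ell$ vanishing at
$\gamma_1$, so $\xi\in{\rm span}(x,\gamma_1)$. Likewise
$\xi\in{\rm span}(x,\gamma_2)$. Hence $\xi$ is a multiple of $x$. Some
$q_1\ell$ is nonzero at $x$, so Euler's formula gives $\xi=0$.
\end{proof}

\subsection{Adding generic points}

Let $X$ be the set of $\gamma\in\N^3$ with $|\gamma|\in\{D+1,D+2\}$ such that
$\gamma\geq\alpha$ holds for no $\alpha\in A$. The space $W$ vanishes on $X$.
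These points will be used to adjust the cardinality. For points
$y_1,\ldots,y_M\in\C^3$ and $0\leq m\leq M$, put
$$W_m=\{p\in W:p(y_1)=\cdots=p(y_m)=0\},\qquad T_m=T(W_m).$$
Then $T_0\subset T_1\subset\cdots\subset T_M$.

\begin{lemma}\label{lem:open}
For $(y_1,\ldots,y_M)$ in a nonempty Zariski open set $\Omega$, the following
hold for all $m\leq M$.
\begin{enumerate}
\item[(a)] $\dim W_m=|A|-m\geq M+4$.
\item[(b)] $\dim T_m\leq M$.
\item[(c)] The gradients of $W_m$ span $\C^3$ at each point of
$\Gamma_0\cup X\cup\{y_1,\ldots,y_m\}$.
\item[(d)] $W_m$ is immersive.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition (a) is open, and where it holds $W_m$ varies algebraically in a
Grassmannian. Then (b) and (c) are rank conditions, and (d) is open by
semicontinuity of fiber dimension in a projective family. So one example
suffices. Take distinct points $y_1,\ldots,y_M$ of $A_1$. For
$\alpha,\beta\in\Sigma$ we have $Q_\alpha(\beta)=\delta_{\alpha\beta}$. Hence
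(a) holds and $W_m\supset W_*$. Lemmas \ref{lem:pivot} and \ref{lem:imm} give
(b) and (d). All the points in (c) lie in $\{0,\ldots,D-1\}^3$, where the three
polynomials $\binom{x_j}{D}\in W_*$ have independent gradients.
\end{proof}

Let $F_m$ be the space of those $v\in T_m$ for which there are
$b_1,\ldots,b_m\in\C^3$ with
\begin{equation}\label{tangent}
\psi_v(p)(y_l)=b_l\cdot\nabla p(y_l)\qquad\mbox{for all }p\in W_m,\ l\leq m.
\end{equation}
It contains the four-dimensional space of trivial maps.

\begin{lemma}\label{lem:kill}
There are $(y_1,\ldots,y_M)\in\Omega$ and $m<M$ such that every element of
$F_m$ is trivial.
\end{lemma}

\begin{proof}
We choose the points one at a time, always so that the tuple can be completed
to an element of $\Omega$. At each step this restricts the new point to a
nonempty Zariski open set. Suppose that $y_1,\ldots,y_m$ are chosen, $m<M$, and
$F_m$ contains a nontrivial element $v^*$. We claim that for generic
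$y=y_{m+1}$,
\begin{equation}\label{drop}
F_{m+1}\cap T_m\subset F_m\qquad\mbox{and}\qquad v^*\notin F_{m+1}.
\end{equation}

For $l\leq m$, the functionals
$$p\mapsto\psi_v(p)(y_l)-b\cdot\nabla p(y_l)\qquad(v\in T_m,\ b\in\C^3)$$
form a subspace of $W_m^*$ of dimension at most $M+3$. It is a proper subspace
by (a). Point evaluations span $W_m^*$, so for generic $y$ the evaluation at
$y$ lies in none of these $m$ subspaces. Let $v\in F_{m+1}\cap T_m$. For each
$l\leq m$, the functional given by $v$ and $b_l$ vanishes on $W_{m+1}$. It is
then a multiple of the evaluation at $y$, so it is zero. Thus $v\in F_m$.

Next, if $v^*\in F_{m+1}$, then on $W_m$ the functional
$p\mapsto\psi_{v^*}(p)(y)$ is a linear combination of $p(y)$ and the three
partial derivatives at $y$. Suppose that this happens for a Zariski dense set
of $y$. Regard $p$ and $\psi_{v^*}(p)$ as forms of degrees $D$ and $D-1$. By
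Euler's formula and (d), there are unique functions $\xi_0,\ldots,\xi_3$,
homogeneous of degree zero and regular outside a set of codimension two in
$\PP^3$, such that
$$\psi_{v^*}(p)=\sum_{j=0}^3\xi_j\,\partial_jp\qquad\mbox{for all }p\in W_m.$$
Such functions are constant. In affine coordinates
$\partial_0p=Dp-x\cdot\nabla p$, so $\psi_{v^*}=\psi_{v'}$ for a trivial map
$v'$. By (c) we get $v^*=v'$, a contradiction. This proves (\ref{drop}).

By (\ref{drop}),
$$\dim T_{m+1}/F_{m+1}\;\geq\;\dim T_m/(F_{m+1}\cap T_m)\;\geq\;
\dim T_m/F_m+1.$$
If we could make $M$ such steps, then $\dim T_M\geq M+4$, contrary to (b). So
the process stops at some $m<M$.
\end{proof}

\begin{proposition}\label{prop:rigid}
There is a constant $k_0$ such that, for every $k\geq k_0$, some set of $k$
points in $\C^3$ has only trivial flexes.
\end{proposition}

\begin{proof}
Take $y_1,\ldots,y_m$ from Lemma \ref{lem:kill}. By (a), they are distinct and
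lie outside $\Gamma_0\cup X$. For any subset $X'\subset X$ put
$$\Gamma=\Gamma_0\cup\{y_1,\ldots,y_m\}\cup X'.$$
The space $W_m\subset P_D$ vanishes on $\Gamma$. Let $v$ be a flex of $\Gamma$.
For $p\in W_m$, the function $v\cdot\nabla p$ agrees on $\Gamma$ with an
element of $P_{D-1}$, which must be $\psi_v(p)$. So $v|_{\Gamma_0}$ satisfies
(\ref{tangent}) and is trivial. After subtracting a trivial flex we have $v=0$
on $\Gamma_0$, and hence $\psi_v=0$. Then $v\cdot\nabla p=0$ on all of $\Gamma$
for every $p\in W_m$, and (c) gives $v=0$.

For $X'=\emptyset$ we have $|\Gamma|\leq\binom{D+3}{3}$, because $m\leq|A|$.
Each point of $A$ excludes at most $1+3+6$ lattice points of degree at most
$D+2$, and $|A|=O(D)$. So for $X'=X$ and large $D$,
$$|\Gamma|\geq\binom{D+5}{3}-10|A|\geq\binom{D+4}{3}.$$
Every size between $\binom{D+3}{3}$ and $\binom{D+4}{3}$ therefore occurs, and
these intervals cover all large integers.
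\end{proof}

We can now state the main result of the paper.

\begin{theorem}\label{thm:main}
There is an absolute constant $k_0$ such that, for all $n\geq3$, all
$k\geq k_0$ and every nonempty bounded open set $U\subset\C^n$,
$$\dim Z_{n,k}=n(k-1)-1\qquad\mbox{and}\qquad s(n,k)=n(k-1).$$
In particular, for every list of fewer than $n(k-1)$ square bases, the distance
computed from the list exceeds the distance under perturbations of degree less
than $k$ by an arbitrarily large factor on suitable systems of $n+1$
polynomials.
\end{theorem}

\begin{proof}
Place the set $\Gamma$ of Proposition \ref{prop:rigid} in
$\C^3\times\{0\}\subset\C^n$, and let $v$ be a flex there. For $j>3$ the
polynomial $x_j$ vanishes on $\Gamma$, so $v_j$ is constant. Testing with
polynomials in $x_1,x_2,x_3$ shows that $(v_1,v_2,v_3)$ is a flex in $\C^3$,
hence trivial. So the flexes form a space of dimension $n+1$. Proposition
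\ref{prop:flex} gives $\dim Z_{n,k}\geq nk-n-1$, and Proposition \ref{prop:dim}
gives both equalities. The last statement is Proposition \ref{prop:dist}(2).
\end{proof}

Translating the support adds $n$ to the dimension. So in the range of the
theorem, the smoothable schemes supported at one point form a subvariety of
dimension $nk-1$ in the smoothable component, which has dimension $nk$.

\section{Algorithmic Complexity}

The following table gives the length of the shortest list on a bounded region.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Range & Complete, $c(n,k)$ & Stable, $s(n,k)$\\
\hline
$n=1$ & $1$ & $1$\\
\hline
$n=2$ & $k$ & $k$\\
\hline
$k\leq8$, or $n=3$ and $k\leq11$ & $(n-1)(k-1)+1$ & $(n-1)(k-1)+1$\\
\hline
$n\geq3$ and $k\geq k_0$ & from $(n-1)(k-1)+1$ to $n(k-1)$ & $n(k-1)$\\
\hline
\end{tabular}
\end{center}

If a method with square bases is run once for each basis of the list, the
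table gives the number of runs. If instead it selects the basis from the
current iterate, the table is a lower bound on the number of different bases it
must be able to select. The upper bounds come from the proof of Proposition
\ref{prop:dim} and are attained by polynomials of degree less than $k$. So
allowing general analytic perturbations, as in \cite{RSS}, does not shorten a
stable list.

\end{document}
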